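# Weight-Linear Reductions from Max CSP to Supermodular Optimization: A Gap Theorem and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reductions from the maximum constraint satisfaction problem (Max CSP), and from finite-valued constraint problems in general, to the maximization of a supermodular function on a finite lattice. A reduction must preserve the optimal value and be linear in the constraint weights. It need not be local, uniform or efficiently computable.

Our first result concerns targets given by a finite set of supermodular functions on a fixed lattice, with sublattices allowed as hard constraints. Min Cut is one such target. For every finite source language, either there is a reduction by constant-size gadgets, or every weight-linear reduction of the $n$-variable instances needs $2^{\Omega(n)}$ variables. It is decidable which case holds.

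Our second result allows arbitrary finite lattices and arbitrary supermodular functions. We exhibit a tractable Max CSP on seven values for which every weight-linear reduction needs a lattice of height $2^{\Omega(n)}$, and we prove the same bound for a finite set of bisubmodular functions. Both problems are solved by linear programs of polynomial size. Thus, among weight-linear models of subexponential height, supermodularity does not account for all tractable cases of Max CSP.

## 1 Introduction

An instance of Max CSP is a list of weighted constraints on variables that range over a finite domain, and the task is to satisfy constraints of the largest possible total weight. Fixing the set $\mathcal F$ of permitted predicates gives the problem Max CSP($\mathcal F$). This paper asks which of these problems can be rewritten as supermodular maximization, and at what cost.

Cohen, Cooper, Jeavons and Krokhin [6] showed that Max CSP($\mathcal F$) is tractable when $\mathcal F$ is supermodular on a distributive lattice. They reduced a family of supermodular predicates on arbitrary lattices to Min Cut, and they conjectured that all tractable cases are due to supermodularity. The conjecture was confirmed for three values [12] and in the presence of fixed-value constraints [7]. Jonsson, Kuivinen and Thapper [13] then found a tractable case on four values that is not supermodular on any lattice order of its domain. Thapper and Živný [20] later proved that every finite-valued constraint problem is either NP-hard or solved by its basic linear programming relaxation.

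These results leave open much of the question behind the conjecture. A problem may be supermodular only after re-encoding, and the Min Cut reduction in [6] already replaces each variable by several Boolean ones. A reduction could go further and introduce variables that depend on the whole assignment. Is every tractable Max CSP supermodular in some such encoding?

Some restriction is needed, since an unrestricted reduction could simply solve the instance. We adopt the one familiar from extended formulations of linear programs [22]: the feasible set is fixed, and the objective depends linearly on the weights. We call an optimum-preserving reduction of this kind a *formulation*. The reductions behind all the algorithms in [6] are formulations.

We prove two main results.

* **A gap theorem (Theorem 4.1).** Fix a finite source language and a finite set of supermodular functions on a finite lattice, with sublattices as hard constraints. Either constant-size gadgets give a formulation, or every formulation has $2^{\Omega(n)}$ variables. The alternative is decidable. In particular, this determines which Max CSPs have Min Cut formulations of polynomial size.
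* **A lower bound for all lattices (Theorems 6.1 and 6.3).** There is a tractable Max CSP, with seven values and predicates of arity at most two, whose formulations all have height $2^{\Omega(n)}$. Here the finite lattice and the supermodular functions are unrestricted. The same holds for a finite bisubmodular language.

A formulation of height $2^{O(n)}$ always exists, even with Min Cut as the target. So these bounds for height and for Min Cut are optimal up to the constant in the exponent.

The closest earlier results concern local encodings. Kolmogorov and Zabih [17] asked which functions can be represented by graph cuts. Živný, Cohen and Jeavons [23] found a submodular function of four Boolean variables that cannot. Kolmogorov [15] showed that some bisubmodular functions have no submodular extension in the standard two-bit encoding. Iwamasa [11] allowed each variable to be encoded by a block of nodes, characterized the Boolean functions representable in this way, and proved further non-representability results for particular encodings. None of these results excludes a large, non-local network. We deduce that the function of [23], together with unary costs, needs Min Cut formulations of exponential size (Corollary 4.5).

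The gap theorem is analogous to the results of Chan, Lee, Raghavendra and Steurer [5] and of Kothari, Meka and Raghavendra [18], which compare arbitrary linear programs for Max CSP with Sherali–Adams relaxations. We borrow their idea of planting a small instance on random variables. Their bounds do not apply to tractable problems, which have small linear programs. Fiorini and Pashkovich [9] proved exponential bounds for some tractable problems in a different restricted model, based on uncapacitated flows. Our main tool is a way to encode partial assignments in a lattice of small height so that most variables barely interact.

Section 2 defines formulations, and Section 3 constructs this encoding. Section 4 proves the gap theorem. Section 5 develops a version of the argument for arbitrary lattices, which Section 6 applies to the two examples. Section 7 lists open problems.

## 2 Preliminaries

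It is convenient to minimize. Replacing each predicate $f$ by $1-f$ turns Max CSP into a minimization problem, and turns supermodular functions into submodular ones. Throughout, $D$ is a finite set and $[n]=\{1,\dots,n\}$.

**Definition 2.1** A *language* on $D$ is a finite family $\Gamma$ of functions $f:D^k\to\mathbb Q$, where $k$ depends on $f$. A *constraint* is a pair $c=(f,S)$, where $f\in\Gamma$ and the *scope* $S$ is a tuple of $k$ variables. Its cost on $x\in D^n$ is $f_c(x)=f(x_S)$. An *instance* on $n$ variables gives a weight $w_c\ge0$ to every constraint, and
$$\operatorname{opt}(w)=\min_{x\in D^n}\sum_c w_cf_c(x).$$

We always close $\Gamma$ under identification of variables, so that scopes may be taken to consist of distinct variables.

Following [20], $\Gamma$ is a *core* if every random map $\theta:D\to D$ with $\mathbb E f(\theta(a))\le f(a)$ for all $f\in\Gamma$ and all tuples $a$ is a permutation with probability one. Any such random map sends optimal assignments to optimal assignments. By repeatedly restricting to the image of a non-injective outcome, we can replace $\Gamma$ by a core without changing the optimum of any instance.

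The *basic LP relaxation* (BLP) chooses a distribution on $D$ for each variable and a distribution on $D^k$ for each constraint, with consistent marginals, so as to minimize the weighted expected cost. Its value $\operatorname{blp}(w)$ is at most $\operatorname{opt}(w)$. It *solves* $\Gamma$ if equality always holds, and then an optimal assignment can be found in polynomial time [16].

**Theorem 2.2 ([16])**

(a) *BLP solves $\Gamma$ if and only if there is a random commutative binary operation $\circ$ on $D$ such that $\mathbb E f(a\circ a')\le (f(a)+f(a'))/2$ for all $f\in\Gamma$ and all $a,a'$.*

(b) *BLP is exact for sums of submodular functions on powers of a finite lattice, also in the presence of hard constraints given by sublattices.*

All lattices used as targets are finite. We write $\sqsubseteq,\sqcap,\sqcup$ for the order, meet and join. The *height* of a lattice is the length of a longest chain. For example, the subsets of an $N$-element set form a lattice of height $N$. A real function $g$ is *submodular* if
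$$g(y\sqcap y')+g(y\sqcup y')\le g(y)+g(y')\quad\text{for all }y,y',$$
and it is a *valuation* if equality always holds. The minimizers of a submodular function form a sublattice.

To *uncross* two members of a list is to replace them by their meet and join. This does not increase the sum of a submodular function over the list.

**Observation 2.3**

(a) *The list of leaves of a lattice term $t$ can be uncrossed into a list containing $t$.* Evaluate $t$ from the leaves upwards and keep the by-products.

(b) *Every list can be uncrossed into a chain.* To insert an element $z$ into $c_1\sqsupseteq\dots\sqsupseteq c_\ell$, uncross it with $c_1$, uncross the resulting meet with $c_2$, and so on. Taking $c_0$ to be the top and $c_{\ell+1}$ the bottom, the new chain is
$$c'_s=c_s\sqcup(c_{s-1}\sqcap z),\qquad 1\le s\le \ell+1. \tag{1}$$

**Definition 2.4** A *formulation* of $\Gamma$ on $n$ variables is a finite lattice $\mathcal K$, together with a submodular function $g_c:\mathcal K\to\mathbb R$ for each constraint $c$, such that
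$$\operatorname{opt}(w)=\min_{y\in\mathcal K}\sum_c w_cg_c(y)\quad\text{for all }w\ge0 .$$
Its *height* is the height of $\mathcal K$.

Every function on a chain is submodular. So any linear order of $D^n$ gives a formulation of height $|D|^n-1$. The definition also covers two kinds of reduction that may look more general.

**Observation 2.5**

(a) Suppose that maps $\mathrm{enc}:D^n\to\mathcal K$ and $\mathrm{dec}:\mathcal K\to D^n$ are independent of $w$. Suppose also that each $w$ has a submodular objective $g_w$, depending arbitrarily on $w$, with $g_w(\mathrm{enc}\,x)\le\sum w_cf_c(x)$ and $g_w(y)\ge\sum w_cf_c(\mathrm{dec}\,y)$. Then the objectives of the unit vectors form a formulation.

(b) Suppose that $\operatorname{opt}(w)$ is the least of several weight-linear submodular minima. Placing their lattices one above another gives a single formulation. So a height bound of $2^{\Omega(n)}$ also excludes taking the best of $2^{o(n)}$ such minimizations, each of height $2^{o(n)}$.

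**Definition 2.6** Let $\mathcal L$ be a finite lattice, and let $\Delta$ be a finite set of rational submodular functions on powers of $\mathcal L$.

* A *$\Delta$-sum* on a set $V$ of variables is a constant plus a non-negative combination of functions from $\Delta$ applied to variables in $V$, with repetitions allowed.
* A *$\Delta$-formulation of size $|V|$* is a formulation in which $\mathcal K$ is a sublattice of $\mathcal L^V$ and every $g_c$ is a $\Delta$-sum.
* A *gadget reduction* from $\Gamma$ to $\Delta$ replaces each variable by a fixed number of $\mathcal L$-valued variables, called its block. It replaces each constraint $(f,S)$ by a sublattice constraint and a rational $\Delta$-sum, multiplied by the weight. These depend only on $f$, and they are applied to the blocks of $S$ and to a fixed number of new variables. The optimum of every instance must be preserved.

Min Cut is the case $\mathcal L=\{0,1\}$ and $\Delta=\{y,\ 1-y,\ y(1-y')\}$. The size is then the number of non-terminal nodes, and sublattices correspond to arcs of infinite weight. The chain formulation above is realized by a path.

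**Problem 1** *Which languages have formulations, or $\Delta$-formulations, of subexponential height or size?*

## 3 Encoding partial assignments

In this section $\Gamma$ is a core and $(\mathcal K,g)$ is a formulation on $n\ge|D|$ variables. Definition 2.4 mentions only optimal values, but it forces the existence of an encoding and a randomized decoding.

**Lemma 3.1**

(a) *For each $y\in\mathcal K$ there is a random assignment $\xi^y\in D^n$ with $\mathbb E f_c(\xi^y)\le g_c(y)$ for all $c$. In particular, $g_c\ge\min f_c$.*

(b) *For each surjective $x:[n]\to D$ there is $e(x)\in\mathcal K$ with $g_c(e(x))=f_c(x)$ for all $c$.*

(c) *Let $W\subseteq[n]$ and let $x:W\to D$ be surjective. The elements $y$ such that $g_c(y)=f_c(x)$ for all $c$ with scope in $W$ form a sublattice.*

**Proof.** Take the convex hull of the vectors $(f_c(x))_c$ and the convex hull of the vectors $(g_c(y))_c$, and add the non-negative orthant to each. Every non-negative linear functional has the same minimum on the two polyhedra, so they are equal. This gives (a).

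Now let $x:W\to D$ be surjective, and suppose that a random assignment $\xi$ has $\mathbb E f_c(\xi)\le f_c(x)$ for all $c$ with scope in $W$. We claim that $f_c(\xi)=f_c(x)$ with probability one for all these $c$.

Choose a variable in $x^{-1}(d)$ for each $d\in D$, and let $\theta(d)$ be its value under $\xi$. Since $\Gamma$ is a core, $\theta$ is a permutation. Two permutations cannot differ at just one point, so $\theta$ does not depend on the chosen variables. Hence $\xi=\theta\circ x$ on $W$. For $f\in\Gamma$ we have $\sum_a f(\theta(a))=\sum_a f(a)$, so each inequality $\mathbb E f(\theta(a))\le f(a)$ is an equality. Also $\sum_a f(\theta(a))^2=\sum_a f(a)^2$, so each $f(\theta(a))$ has variance zero. This proves the claim.

By (a) and the claim, if a convex combination of vectors $(g_c(y))_c$ is at most $(f_c(x))_c$ on the constraints in $W$, then every vector used equals $(f_c(x))_c$ there. For $W=[n]$, such a combination exists because the polyhedra are equal, and this gives (b). For (c), apply the same statement to the average of the vectors of $y\sqcap y'$ and $y\sqcup y'$. ∎

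Fix the first $|D|$ variables to distinct values, and call the other variables *free*. Let $\Omega$ be the set of resulting assignments, with the uniform distribution. Let $\mathcal K_0$ be the sublattice generated by $e(\Omega)$.

Fix a constant $m$ and put $q=|D|^{-m}$. A *partial assignment* will mean an assignment to at most $m$ free variables. We write $S\mapsto a$ for the one that gives the values $a$ to the tuple $S$. From now on, $n$ is large, and implied constants are independent of $n$ and of the formulation.

**Lemma 3.2** *Let $y\mapsto\bar y$ be a homomorphism from $\mathcal K_0$ to a finite lattice $\mathcal M$ of height at most $N$, where $N\ge 1$. There are a number $\delta>0$ with $\log(1/\delta)=O(\log nN)$, and an element $b(\rho)\in\mathcal K_0$ for each partial assignment $\rho$, with the following properties.*

(B1) *If $\rho\subseteq\rho'$, then $b(\rho)\sqsubseteq b(\rho')$.*

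(B2) *If $\rho$ assigns the whole scope of $c$, then $g_c(b(\rho))=f_c(\rho)$.*

(B3) *Let $\rho_1,\dots,\rho_M$ be partial assignments that extend $\rho$ by pairwise disjoint sets of variables. Let $R\subseteq[M]$ contain each index independently with probability at most $q$. Then every $z\in\mathcal M$ with $z\not\sqsubseteq\bar b(\rho)$ satisfies*
$$\Pr\Big[z\not\sqsubseteq\bar b(\rho)\sqcup\bigsqcup_{j\in R}\bar b(\rho_j)\Big]\ge\delta .$$

**Proof.** Let $P\le(n|D|+1)^m$ be the number of partial assignments, and put $\delta=q/(PN)$. For $A\subseteq\Omega$, let $A_\rho$ consist of the members of $A$ that extend $\rho$. Start with $A=\Omega$. As long as some set
$$\{x\in A_\rho : z\not\sqsubseteq\bar e(x)\} \tag{2}$$
is non-empty and has probability less than $\delta$, delete it from $A$.

Such a deletion strictly raises the meet of $\bar e(A_\rho)$, where the empty meet is the top of $\mathcal M$. It lowers none of the corresponding meets for other partial assignments. Hence there are at most $PN$ deletions, and they remove total probability less than $q$. Every $A_\rho$ therefore remains non-empty.

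For the final set $A$, let $b(\rho)$ be the meet of $e(A_\rho)$. Then (B1) is clear, and (B2) follows from Lemma 3.1(c).

In (B3), the set (2) is non-empty, so it has probability at least $\delta$. For $x\in\Omega$, let $R(x)$ be the set of indices $j$ such that $x$ extends $\rho_j\setminus\rho$. For uniform $x$, this set contains each index independently with probability at least $q$. If $x\in A_\rho$, then $e(x)$ lies above $b(\rho)$ and above $b(\rho_j)$ for all $j\in R(x)$. So the event in (B3) holds for $R(x)$ whenever $x$ lies in the set (2). Lowering the inclusion probabilities only makes this event more likely. ∎

We write
$$\varepsilon=\frac{\log nN}{n}.$$
Our lower bounds will come from showing that $\varepsilon$ is bounded away from zero.

We will twice use the following way to extend a fixed tuple of free variables to a uniformly random tuple of $m$ distinct free variables. Choose at random $M=\Theta(n)$ extensions whose new variables are pairwise disjoint, and then pick one of them uniformly.

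## 4 Reductions to a fixed supermodular language

Fix $\mathcal L$ and $\Delta$ as in Definition 2.6. We first describe a canonical form for gadgets. Searching for gadgets by linear programming goes back to [21], and free constructions like the one below are standard in the algebraic theory of valued constraints (see [1]).

For a finite set $X$, let $\mathcal T(X)$ be the finite lattice of operations $Y:\mathcal L^X\to\mathcal L$ defined by lattice terms. It is generated by the projections $\pi_x$, for $x\in X$. We also view $Y$ as an assignment to the set of variables $\mathcal L^X$.

A map $\sigma:X\to X'$ sends $Y$ to its *minor* $\varphi\mapsto Y(\varphi\circ\sigma)$ in $\mathcal T(X')$. This defines a lattice homomorphism taking $\pi_x$ to $\pi_{\sigma(x)}$. For $Y\in\mathcal T(D^k)$, let $Y_j\in\mathcal T(D)$ be its minor under the $j$th coordinate map.

A *canonical gadget* gives each variable a block indexed by $\mathcal L^D$. It gives each $k$-ary constraint new variables indexed by $\mathcal L^{D^k}$. Their assignment $Y$ must lie in $\mathcal T(D^k)$, and the blocks of the scope must equal $Y_1,\dots,Y_k$. The cost is a $\Delta$-sum $G_f(Y)$.

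Let $\Sigma(\Gamma,\Delta)$ be the following finite system of linear inequalities. Its unknowns are:

* the coefficients of the sums $G_f$;
* a distribution $\mu_y$ on $D$ for each $y\in\mathcal T(D)$;
* a distribution $\lambda_{f,Y}$ on $D^k$ with marginals $\mu_{Y_1},\dots,\mu_{Y_k}$, for each $k$-ary $f\in\Gamma$ and each $Y\in\mathcal T(D^k)$.

Its conditions are
$$G_f(\pi_a)\le f(a)\quad(a\in D^k),\qquad\qquad \mathbb E_{\lambda_{f,Y}}f\le G_f(Y)\quad(Y\in\mathcal T(D^k)). \tag{3}$$

**Theorem 4.1** *Let $\Gamma$ be a language with core $\Gamma'$, and let $\Delta$ be a finite set of rational submodular functions on powers of a finite lattice. The following are equivalent.*

(i) *There is a gadget reduction from $\Gamma$ to $\Delta$.*

(ii) *For an infinite sequence of values of $n$, the language $\Gamma$ has $\Delta$-formulations of size $2^{o(n)}$.*

(iii) *BLP solves $\Gamma'$, and $\Sigma(\Gamma',\Delta)$ is feasible.*

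*These conditions are decidable. When they fail, there is $\gamma>0$ such that, for all large $n$, every $\Delta$-formulation has size at least $2^{\gamma n}$.*

Conditions (i) and (ii) involve only optimal values, so we may assume that $\Gamma$ is a core. Consider a $\Delta$-formulation of size at most $N$. Apply Lemma 3.2 to the inclusion of $\mathcal K_0$ in $\mathcal L^V$, whose height is $O(N)$.

For a tuple $S$ of $k$ distinct free variables and $Y\in\mathcal T(D^k)$, let $Y[S]\in\mathcal K_0$ be the result of applying $Y$ to the elements $b(S\mapsto a)$, for $a\in D^k$. Averaging over all such $S$, define
$$G_f(Y)=\mathbb E_S\ g_{(f,S)}(Y[S]). \tag{4}$$
Coordinate $v$ of $Y[S]$ is the value of $Y$ at the function $a\mapsto b(S\mapsto a)_v$. Hence $G_f$ is a $\Delta$-sum on $\mathcal L^{D^k}$. By (B2), $G_f(\pi_a)=f(a)$.

The first lemma says that this average cost hardly depends on the variables outside the scope.

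**Lemma 4.2** *Fix $k$ positions in $[m]$. Let $Z\in\mathcal T(D^m)$ have minor $Y\in\mathcal T(D^k)$ on these positions. Let $T$ be a uniformly random tuple of $m$ distinct free variables, and let $S$ be its subtuple in these positions. Then, for each $k$-ary $f\in\Gamma$,*
$$\mathbb E\,g_{(f,S)}(Z[T])\le G_f(Y)+O(\varepsilon).$$

**Proof.** Fix $S$ and extensions $T_1,\dots,T_M$ with pairwise disjoint new variables, where $M=\Theta(n)$. Put $g=g_{(f,S)}$. It suffices to show that
$$\sum_{j=1}^M\big(g(Z[T_j])-g(Y[S])\big)\le O(\log nN). \tag{5}$$

For $a\in D^m$, let $a'$ be its subtuple in the chosen positions. Put $b^0_a=b(S\mapsto a')$ and $b^j_a=b(T_j\mapsto a)$. Then $b^0_a\sqsubseteq b^j_a$, and $g$ takes the value $f(a')$ on both.

Say that $j$ *moves* $v\in V$ if $b^j_a$ and $b^0_a$ differ at $v$ for some $a$. Fix $a$, $v$ and an element $\ell\not\sqsubseteq(b^0_a)_v$ of $\mathcal L$. Apply (B3) to the tuple that is $\ell$ at $v$ and the bottom elsewhere. If $t$ indices $j$ have $\ell\sqsubseteq(b^j_a)_v$, then $(1-q)^t\ge\delta$. Summing over $a$ and $\ell$, we find that each $v$ is moved by at most $d=O(\log nN)$ indices.

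By Observation 2.3(a), some list $\pi_{a_1},\dots,\pi_{a_r}$ can be uncrossed into a list $Z^1=Z,Z^2,\dots,Z^r$. For $0\le j\le M$, let $z^j_i$ be the result of applying $Z^i$ to $(b^j_a)_a$. In particular, $z^0_1=Y[S]$ and $z^j_1=Z[T_j]$. We have $\sum_i g(z^0_i)\le\sum_i f(a_i')$ and $g\ge\min f$, so all the values $g(z^0_i)$ are $O(1)$. Put
$$E_i=\sum_{j=1}^M\big(g(z^j_i)-g(z^0_i)\big).$$

*Each $E_i$ is at least $-O(d)$.* The elements $z^1_i,\dots,z^M_i$ lie above $z^0_i$. In any one coordinate, at most $d$ of them differ from it. Uncrossing preserves both facts. Once the list has been uncrossed into a chain, all but its top $d$ members therefore equal $z^0_i$. Hence $E_i\ge-d\,(g(z^0_i)-\min f)$.

*The sum of the $E_i$ is at most $O(d)$.* For each weighted summand $h$ of the $\Delta$-sum $g$, put
$$s^j_h=\sum_i h(b^j_{a_i})-\sum_i h(z^j_i).$$
These numbers are non-negative by submodularity, and
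$$\sum_h s^j_h=\sum_i f(a'_i)-\sum_i g(z^j_i).$$
In particular, $\sum_h s^0_h=O(1)$. We have $s^j_h=s^0_h$ unless $j$ moves a variable of $h$. Since the arities in $\Delta$ are bounded, this happens for only $O(d)$ indices $j$. Therefore
$$\sum_iE_i=\sum_h\sum_{j=1}^M(s^0_h-s^j_h)\le O(d)\sum_h s^0_h=O(d).$$

Together the two bounds give $E_1\le O(d)$, which is (5). ∎

Next we combine local solutions of the canonical gadget into a single term.

**Lemma 4.3** *Consider a non-empty list of scopes in $[m]$, any two of which share at most one variable. Label each $i\in[m]$ by some $y_i\in\mathcal T(D)$. Label each scope $S$ by some $Y^S\in\mathcal T(D^S)$ whose minor on each $i\in S$ is $y_i$. Then some $Z\in\mathcal T(D^m)$ has minor $Y^S$ on every scope $S$ in the list.*

**Proof.** For $\varphi:D^m\to\mathcal L$, let $\varphi_S(a)$ be the meet of all values $\varphi(x)$ with $x_S=a$. Put
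$$Z(\varphi)=\bigsqcup_S Y^S(\varphi_S).$$
This is a term operation. Suppose that $\varphi$ depends only on the variables in a scope $S$. We must show that $Y^{S'}(\varphi_{S'})\sqsubseteq Y^S(\varphi_S)$ for every other scope $S'$.

If $S$ and $S'$ are disjoint, then $\varphi_{S'}$ is a constant lying below $\varphi_S$. The inequality follows because term operations are idempotent and monotone.

If they share the variable $i$, then $\varphi_{S'}(a)=\psi(a_i)$, where $\psi=\varphi_{\{i\}}$. Hence
$$Y^{S'}(\varphi_{S'})=y_i(\psi)=Y^S\big(a\mapsto\psi(a_i)\big)\sqsubseteq Y^S(\varphi_S).\qquad∎$$

The instance we plant is a sparse random one, as in the sparse incomparability arguments of [8]. For distributions $\nu_1,\dots,\nu_k$ on $D$, let $f(\nu_1,\dots,\nu_k)$ denote the expectation of $f$ on independent samples.

**Lemma 4.4** *For every $\eta>0$ there are an integer $s$ and non-empty lists $H_{f,Y}$ of scopes on the variable set $\mathcal T(D)\times[s]$, one for each $k$-ary $f\in\Gamma$ and $Y\in\mathcal T(D^k)$, with the following properties.*

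(a) *The $j$th variable of each scope in $H_{f,Y}$ lies in $\{Y_j\}\times[s]$.*

(b) *No scope repeats a variable, and any two scopes in the lists share at most one variable.*

(c) *For every assignment $x$ to these variables, the average of $f(x_S)$ over $S\in H_{f,Y}$ is at least $f(\nu_{Y_1},\dots,\nu_{Y_k})-\eta$. Here $\nu_y$ is the empirical distribution of $x$ on $\{y\}\times[s]$.*

**Proof.** For each list, choose $Cs$ scopes independently and uniformly subject to (a). There are $2^{O(s)}$ assignments $x$. For a sufficiently large constant $C$, Hoeffding's inequality and a union bound show that (c) holds with $\eta/2$ in place of $\eta$, with probability tending to one as $s$ grows.

A scope repeats a variable with probability $O(1/s)$. Two scopes share two variables with probability $O(1/s^2)$. So the expected number of violations of (b) is bounded independently of $s$. Choose an outcome satisfying the strengthened form of (c) with boundedly many violations, and delete the scopes involved. This changes each average by $O(1/s)$. ∎

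**Proof of Theorem 4.1.** For (i)$\Rightarrow$(ii), apply the gadgets to all constraints on $n$ variables. This gives a $\Delta$-formulation of polynomial size.

For (iii)$\Rightarrow$(i), take a rational solution of $\Sigma(\Gamma,\Delta)$. Let $G(w)$ be the instance obtained from $w$ by the resulting canonical gadget. The first condition in (3) gives $\operatorname{opt}(G(w))\le\operatorname{opt}(w)$. The second turns any solution of $G(w)$ into a BLP solution of $w$ of no greater cost. Hence $\operatorname{opt}(G(w))\ge\operatorname{blp}(w)=\operatorname{opt}(w)$.

For (ii)$\Rightarrow$(iii), fix $\eta>0$ and take the lists of Lemma 4.4. Identify their variable set with $[m]$. Label each variable by its first component, and label each scope in $H_{f,Y}$ by $Y$. Let $Z$ be given by Lemma 4.3.

Now choose a formulation from (ii) with $n$ so large that the errors in Lemma 4.2 are at most $\eta$. Define $G_f$ by (4). Choose $T$ at random, decode $Z[T]$ by Lemma 3.1(a), and restrict the result to $T$. This gives a random assignment $x$ to $[m]$ with $\mathbb E f(x_S)\le G_f(Y)+\eta$ for all $S\in H_{f,Y}$. Its empirical distributions form a random family $(\nu_y)$ such that
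$$\mathbb E\,f(\nu_{Y_1},\dots,\nu_{Y_k})\le G_f(Y)+2\eta\quad\text{for all }f,Y. \tag{6}$$

Put $\mu_y=\mathbb E\nu_y$ and $\lambda_{f,Y}=\mathbb E(\nu_{Y_1}\otimes\dots\otimes\nu_{Y_k})$. These satisfy (3) with the second condition relaxed by $2\eta$. This is possible for every $\eta>0$, and a linear program attains a finite infimum. Hence $\Sigma(\Gamma,\Delta)$ is feasible.

It remains to show that BLP solves $\Gamma$. Let $w$ be any instance, and form $G(w)$ from the sums (4). Take an optimal solution of $G(w)$, with blocks $y_i$. Draw the family $(\nu_y)$, and then draw the value of each variable $i$ independently from $\nu_{y_i}$. By (6),
$$\operatorname{opt}(w)\le\operatorname{opt}(G(w))+2\eta\sum_c w_c .$$
Regard each gadget as a single constraint. The map $a\mapsto\pi_a$ then turns a BLP solution of $w$ into a BLP solution of $G(w)$ with the same cost. By Theorem 2.2(b), $\operatorname{opt}(G(w))\le\operatorname{blp}(w)$. Since $\eta$ was arbitrary, $\operatorname{opt}(w)=\operatorname{blp}(w)$.

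Finally, finite linear programs suffice to find a core, to test the condition in Theorem 2.2(a), and to test $\Sigma$. The exponential bound is the negation of (ii). ∎

A function on $\{0,1\}^k$ is *network representable* if it is obtained from a Min Cut objective, plus a constant, by minimizing over auxiliary nodes [17]. Some submodular function with $k=4$ is not network representable [23]. Iwamasa [11] showed that local encodings with a deterministic decoding add only monotone functions to this class. We can now treat all formulations of subexponential size.

**Corollary 4.5** *Let $f:\{0,1\}^k\to\mathbb Q$ be submodular and not network representable. Then every Min Cut formulation of the language $\{f,\,x,\,-x\}$ has $2^{\Omega(n)}$ nodes.*

**Proof.** The language is a core. By Theorem 4.1, it suffices to show that (3) has no rational solution, so suppose that it has one.

The lattice $\mathcal T(\{0,1\})$ is isomorphic to $\{0,1\}^2$, with $\pi_0=(0,1)$ and $\pi_1=(1,0)$. Let $G(y_1,\dots,y_k)$ be the minimum of $G_f(Y)$ over all $Y$ with these minors. It is a network representable, and hence submodular, function of $2k$ bits.

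The conditions for $x$ and $-x$ show that $\mu_{\pi_a}$ is concentrated on $a$. Together with submodularity, they also show that $\alpha=\mu_{(1,1)}(1)$ and $\beta=\mu_{(0,0)}(1)$ have sum $1$.

For $a\in\{0,1\}^k$, define
$$a^+_j=\pi_{a_j}\sqcup\pi_0=(a_j,1),\qquad a^-_j=\pi_{a_j}\sqcap\pi_0=(0,1-a_j).$$
Among distributions with given marginals, the one supported on a chain minimizes the expectation of $f$ [19]. Hence
$$G(a^+)\ge\alpha f(a)+\beta f(0),\qquad G(a^-)\ge\beta f(a)+\alpha f(0).$$
Submodularity gives $G(a^+)+G(a^-)\le f(a)+f(0)$, so both inequalities are equalities.

If $\alpha>0$, the first equality shows that $f$ is network representable. Otherwise the second does, after reversing all arcs and exchanging the terminals. Either case contradicts the choice of $f$. ∎

## 5 Valuations on lattices of small height

Lemma 4.2 used coordinates and bounded arity, and a general formulation has neither. In this section we prove a substitute for valuations that uses only the height.

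For a valuation $p$ and elements $u\sqsubseteq v$, let $\operatorname{osc}_p[u,v]$ be the difference between the largest and smallest values of $p$ on the interval $[u,v]$. Recall that a lattice is *modular* if $u\sqcup(z\sqcap v)=(u\sqcup z)\sqcap v$ whenever $u\sqsubseteq v$. The rank function of a finite modular lattice is a valuation [10].

**Lemma 5.1** *Let $p$ range over a family of valuations on a finite lattice.*

(a) *Both $\operatorname{osc}_p[u\sqcap z,v\sqcap z]$ and $\operatorname{osc}_p[u\sqcup z,v\sqcup z]$ are at most $\operatorname{osc}_p[u,v]$.*

(b) *All the valuations factor through one modular quotient of the lattice.*

**Proof.** If $s\in[u\sqcap z,v\sqcap z]$, then $p(s)=p(s\sqcup u)+p(u\sqcap z)-p(u)$, and $s\sqcup u\in[u,v]$. This and its dual give (a).

For (b), put $u\equiv v$ if every $p$ is constant on $[u\sqcap v,u\sqcup v]$. By the standard criterion for lattice congruences [10, §I.3], two facts must be checked. The first is compatibility with meets and joins for comparable pairs, which follows from (a). The second is transitivity along chains $u\sqsubseteq v\sqsubseteq v'$. This follows from $p(s)=p(s\sqcap v)+p(s\sqcup v)-p(v)$ for $s\in[u,v']$.

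Finally, let $u\sqsubseteq v$. Every $s$ between $u\sqcup(z\sqcap v)$ and $(u\sqcup z)\sqcap v$ has $s\sqcap z=v\sqcap z$ and $s\sqcup z=u\sqcup z$. So each $p$ is constant on this interval, and the quotient is modular. ∎

The next lemma converts (B3) into a bound on oscillations. Its first step adapts the sampling argument for bases of matroids and polymatroids [14, 4].

**Lemma 5.2** *In Lemma 3.2, suppose that $\mathcal M$ is modular, and let $p$ be a valuation on $\mathcal M$ with $|p|=O(1)$. For $\rho,\rho_1,\dots,\rho_M$ as in* (B3),
$$\sum_{j=1}^M\operatorname{osc}_p[\bar b(\rho),\bar b(\rho_j)]=O(\log nN).$$

**Proof.** Work in the interval of $\mathcal M$ above $\bar b(\rho)$, which we may assume is non-trivial. Denote its bottom by $0$ and its rank function by $\operatorname{rk}$. Subtract a constant from $p$ so that $p(0)=0$.

Choose any elements $z_j\in[0,\bar b(\rho_j)]$. We will show that $|\sum_jp(z_j)|=O(\log nN)$. The lemma follows by taking the $z_j$ first to maximize $p$ and then to minimize it.

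*Step 1: bounding the density.* Put
$$\kappa=\max_{z\ne0}\ \frac{\sum_j\operatorname{rk}(z_j\sqcap z)}{\operatorname{rk}z}\ \le M,$$
and let $z$ attain the maximum. For every $u\sqsubseteq z$,
$$\sum_j\big(\operatorname{rk}(u\sqcup(z_j\sqcap z))-\operatorname{rk}u\big)=\sum_j\big(\operatorname{rk}(z_j\sqcap z)-\operatorname{rk}(z_j\sqcap u)\big)\ge\kappa(\operatorname{rk}z-\operatorname{rk}u).$$

Start from $u=0$, and repeatedly join $u$ with $z_j\sqcap z$ for a uniformly random $j$. Each step multiplies the expectation of $\operatorname{rk}z-\operatorname{rk}u$ by at most $1-\kappa/M$. Take a Poisson number of steps with mean $qM$. Then $\Pr[u\ne z]\le Ne^{-q\kappa}$.

The set of indices drawn contains each $j$ independently with probability $1-e^{-q}\le q$. By (B3), $\Pr[u\ne z]\ge\delta$. Hence
$$\kappa\le q^{-1}\ln(N/\delta)=O(\log nN).$$

*Step 2: uncrossing in random order.* Start with $c_1=c_2=\dots=0$, and let $c_0$ be the top. Perform $M$ insertions by rule (1), each time inserting $z_j$ for an independent uniform $j$.

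Let $\psi$ be any valuation with $\psi(0)=0$. Inserting $z_j$ changes $\psi(c_s)$ by $\psi(c_{s-1}\sqcap z_j)-\psi(c_s\sqcap z_j)$. So, for $t\ge1$, it changes $\sum_{s\ge t}\psi(c_s)$ by $\psi(c_{t-1}\sqcap z_j)$. Taking $\psi=p$ and $t=1$, we see that the final chain satisfies
$$\mathbb E\sum_{s\ge1}p(c_s)=\sum_jp(z_j). \tag{7}$$

Now take $\psi=\operatorname{rk}$. For $t\ge1$, let $R_t(\ell)$ be the expectation of $\sum_{s\ge t}\operatorname{rk}c_s$ after $\ell$ insertions, and put $R_0(\ell)=N$. The definition of $\kappa$ gives
$$R_t(\ell+1)\le R_t(\ell)+\frac{\kappa}{M}R_{t-1}(\ell).$$
By induction, $R_t(\ell)\le N\binom{\ell}{t}(\kappa/M)^t$. In the final chain, therefore,
$$\Pr[c_t\ne0]\le N\kappa^t/t!\le Ne^{2\kappa}2^{-t}.$$
The expected number of non-zero members is thus $O(1+\kappa+\log N)$. Since $p$ is bounded, (7) completes the proof. ∎

Now let $\Gamma$ be a core with a formulation of height at most $N$. Call a unary function $u\in\Gamma$ *two-sided* if $\Gamma$ also contains $C-u$ for some constant $C$.

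For such $u$ and a free variable $i$, the function $g_{(u,i)}+g_{(C-u,i)}$ is at least $C$ on $\mathcal K$ and equals $C$ on $e(\Omega)$. It therefore equals $C$ on all of $\mathcal K_0$. Hence the restriction $p_{u,i}$ of $g_{(u,i)}$ to $\mathcal K_0$ is a valuation. Applying Lemma 3.1(a) to both constraints gives
$$p_{u,i}(y)=\mathbb E\,u(\xi^y_i)\qquad(y\in\mathcal K_0). \tag{8}$$

**Proposition 5.3** *The elements $b(\rho)$ can be chosen to satisfy* (B1), (B2) *and the following. Fix a two-sided $u$, a lattice term $t$, tuples $a^1,\dots,a^r\in D^m$ and a position $\ell\in[m]$. Let $T$ be a uniformly random tuple of $m$ distinct free variables, and let $i$ be its $\ell$th entry. Then*
$$\mathbb E\,p_{u,i}\big(t(b(T\mapsto a^1),\dots,b(T\mapsto a^r))\big)=\mathbb E\,p_{u,i}\big(t(b(i\mapsto a^1_\ell),\dots,b(i\mapsto a^r_\ell))\big)+O(\varepsilon).$$

**Proof.** Let $\mathcal M$ be a modular quotient of $\mathcal K_0$ through which all the $p_{u,i}$ factor. Its height is at most $N$. Apply Lemma 3.2 to the quotient map.

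Fix $i$, and apply Lemma 5.2 to $\Theta(n)$ disjoint extensions of $i$. Averaging over the extensions shows that, for each $a\in D^m$, the expected oscillation of $p_{u,i}$ on $[\bar b(i\mapsto a_\ell),\bar b(T\mapsto a)]$ is $O(\varepsilon)$.

Now change the leaves of $t$ one at a time. As a function of one leaf, $t$ is a composition of meets and joins with fixed elements. By Lemma 5.1(a), each change alters the value of $p_{u,i}$ by at most the corresponding oscillation. ∎

## 6 Two tractable problems with no small formulation

In this section $\approx$ means equality up to $O(\varepsilon)$.

Let $D$ be the set of matchings of $K_{2,2}$, written as $2\times2$ matrices. Its seven elements are the zero matrix $O$, the four matrix units $E_{jk}$, and
$$I=E_{11}+E_{22},\qquad J=E_{12}+E_{21}.$$
Let $r_1(x)$ and $r_2(x)$ be the row sums of $x$. Let $\mathcal F_7$ consist of the eight unary predicates $x_{jk}$ and $1-x_{jk}$, together with the two binary predicates
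$$r_1(x)=r_1(x')\qquad\text{and}\qquad 1-r_2(x)=r_1(x').$$

**Theorem 6.1** *Weighted* Max CSP($\mathcal F_7$) *is solved by BLP, and so is tractable. Every formulation of it on $n$ variables, over any finite lattice, has height $2^{\Omega(n)}$.*

**Proof.** Order $D$ by the two chains
$$E_{21}<E_{22}<O<E_{11}<E_{12},\qquad E_{22}<I<J<E_{11}.$$
Define two commutative operations as follows. On a comparable pair they return its minimum and its maximum. On $\{O,I\}$ they return $E_{22}$ and $E_{11}$. On $\{O,J\}$ they return $E_{21}$ and $E_{12}$.

The sum of the two matrices is always preserved. On each of the bits $r_1$ and $1-r_2$, the operations act as minimum and maximum. Equality of two bits is supermodular. So choosing one of the two operations uniformly satisfies the condition in Theorem 2.2(a), and BLP solves the problem.

The unary predicates make the language a core, and they are all two-sided. Take a formulation of height at most $N$, and apply Proposition 5.3 with $m=3$. Put $\chi(0)=O$ and $\chi(1)=E_{11}$. For $X\in D$, put
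$$a^X=\big(X,\ \chi(r_1(X)),\ \chi(1-r_2(X))\big).$$

Let $T=(i_1,i_2,i_3)$ be random. For a lattice term $t$ whose variables are the elements of $D$, let $y_t$ be its value under the substitution $X\mapsto b(T\mapsto a^X)$. Define the matrix
$$\Phi(t)=\mathbb E\,\xi^{y_t}_{i_1}.$$
It is non-negative, and its column sums are at most $1$. By (8) and (B2),
$$\Phi(X)=X,\qquad \Phi(t\sqcap t')+\Phi(t\sqcup t')=\Phi(t)+\Phi(t'). \tag{9}$$
It follows by induction that an entry of $\Phi(t)$ is zero if that entry is zero in every variable of $t$.

*The row sums of $\Phi(t)$.* Every $a^X$ satisfies the first binary predicate on $(i_1,i_2)$ and the second on $(i_1,i_3)$. The two corresponding functions $g_c$ are non-negative and vanish on each $b(T\mapsto a^X)$. They therefore vanish on $y_t$, so $\xi^{y_t}$ satisfies both constraints with probability one. Thus the row sums of $\Phi(t)$ can be read from the variables $i_2$ and $i_3$.

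By Proposition 5.3, we may compute them up to $O(\varepsilon)$ in the lattice generated by $b_0=b(i\mapsto\chi(0))$ and $b_1=b(i\mapsto\chi(1))$, for a random free variable $i$. The decoded expectation of $r_1$ at $i$ takes the values $0,1,\alpha,\beta$ on the elements
$$b_0,\quad b_1,\quad b_0\sqcup b_1,\quad b_0\sqcap b_1,$$
for some $\alpha,\beta$ with $\alpha+\beta=1$. Consequently,
$$\text{row sums of }\Phi(t)\ \approx\ \alpha\,r^+(t)+\beta\,r^-(t), \tag{10}$$
where the pairs $r^\pm(t)\in\{0,1\}^2$ are computed as follows. On a variable $X$, both equal $(r_1(X),r_2(X))$. For $r^+$, a meet acts on the two coordinates as $(\min,\max)$, and a join acts as $(\max,\min)$. For $r^-$, these rules are exchanged.

Exchanging meets and joins in all terms exchanges the roles of $\alpha$ and $\beta$. So we may assume that $\alpha\ge1/2$.

*The obstruction.* Consider the terms
$$\tilde I=(I\sqcap E_{11})\sqcup(O\sqcap E_{22}),\qquad \tilde J=(J\sqcap E_{12})\sqcup(O\sqcap E_{21}),$$
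$$U=(O\sqcap\tilde I)\sqcup\tilde J,\qquad U'=(O\sqcap\tilde J)\sqcup\tilde I .$$
Direct evaluation gives the following values, for $k=1,2$.

| Terms | $r^+$ | $r^-$ |
|---|---|---|
| $\tilde I,\ \tilde J,\ U,\ U'$ | $(1,1)$ | $(0,0)$ |
| $O\sqcap\tilde I,\ O\sqcap\tilde J,\ U\sqcap E_{2k},\ U'\sqcap E_{2k}$ | $(0,1)$ | $(0,0)$ |

The variables of $\tilde I$ are diagonal matrices, and those of $\tilde J$ have zero diagonal. So (10) gives
$$\Phi(\tilde I)\approx\alpha I,\quad \Phi(\tilde J)\approx\alpha J,\quad \Phi(O\sqcap\tilde I)\approx\alpha E_{22},\quad \Phi(O\sqcap\tilde J)\approx\alpha E_{21}.$$
Expand $\Phi(U)$ and $\Phi(U')$ by (9). The common term $\Phi(O\sqcap\tilde I\sqcap\tilde J)$ cancels, leaving
$$\Phi(U)-\Phi(U')\approx\alpha(E_{12}-E_{11}). \tag{11}$$

On the other hand,
$$\Phi(U)+E_{2k}=\Phi(U\sqcup E_{2k})+\Phi(U\sqcap E_{2k}).$$
The $k$th column sum of the first matrix on the right is at most $1$. The entries of the second have total $\approx\alpha$. Hence each column sum of $\Phi(U)$ is at most $\alpha+O(\varepsilon)$. The entries of $\Phi(U)$ have total $\approx2\alpha$, so both column sums are $\approx\alpha$.

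The same holds for $\Phi(U')$. Comparing with (11) gives $\alpha=O(\varepsilon)$. Since $\alpha\ge1/2$, we have $\log nN=\Omega(n)$, and hence $N=2^{\Omega(n)}$. ∎

**Remark 6.2** For a tractable problem, no such bound can hold without a restriction on how the weights are used. For $\mathcal F_7$, a simple non-linear reduction exists. Minimize the unary costs of each variable subject to prescribed row sums. This leaves a submodular function of the bits $r_1$ and $1-r_2$, and hence a Min Cut instance with piecewise linear capacities. Theorem 6.1 shows that this preprocessing cannot be absorbed into any supermodular objective that is linear in the weights, on a lattice of subexponential height.

Our second example belongs to a classical family. Let $B\subseteq\{-1,1\}^4$ consist of the nine vectors
$$(+,+,+,\pm),\quad(+,-,-,\pm),\quad(-,+,-,\pm),\quad(-,-,+,\pm),\quad(-,-,-,-).$$
This is a delta-matroid. That is, if two members differ in a coordinate, the first can be changed in that coordinate, and in at most one other where they differ, so as to remain in $B$. Up to signs, it is the example attributed to Duchamp in [2] of a delta-matroid that is not sheltered by a matroid.

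Put
$$f(x)=\max_{v\in B}\langle v,x\rangle\qquad(x\in\mathbb R^4).$$
The restriction of $f$ to $\{-1,0,1\}^4$ is bisubmodular [3]. So are the other members of the language
$$\Gamma_B=\{f(x),\ f(-x),\ x,\ -x,\ |x|\}$$
on $\{-1,0,1\}$, where the last three functions are unary. By Theorem 2.2(a), BLP solves $\Gamma_B$.

**Theorem 6.3** *Every formulation of $\Gamma_B$ on $n$ variables, over any finite lattice, has height $2^{\Omega(n)}$.*

**Proof.** The unary functions make $\Gamma_B$ a core, and the function $x$ is two-sided. Write $p_i$ for its valuation at the variable $i$. Take a formulation of height at most $N$, and apply Proposition 5.3 with $m=4$. Let
$$a^0=(0,0,0,0),\quad a^1=(-,+,+,0),\quad a^2=(+,-,+,0),\quad a^3=(+,+,-,0),\quad a^4=(-,-,-,+).$$
The values of $f$ on these tuples are $0,1,1,1,2$.

Treat $a^0,\dots,a^4$ as the variables of lattice terms. For $1\le j\le4$, put $o_j=a^j\sqcap a^0$ and $z_j=a^j\sqcup a^0$. Also put
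$$t_1=z_1\sqcap z_2,\quad t_2=(z_1\sqcup z_2)\sqcap z_3,\quad t_3=(z_1\sqcup z_2\sqcup z_3)\sqcap z_4,\quad t_4=z_1\sqcup z_2\sqcup z_3\sqcup z_4 .$$
The list $o_1,\dots,o_4,t_1,\dots,t_4$ arises by uncrossing $a^1,\dots,a^4$ and four copies of $a^0$.

Choose a random tuple $T$ and an independent uniform sign $s$. Let $c$ be the constraint $f(sx_T)$. For a term $t$, let $y_t$ be its value under $a^j\mapsto b(T\mapsto sa^j)$, and put $\Phi(t)=\mathbb E\,[s\,\xi^{y_t}_T]$.

Since $f$ is convex, Lemma 3.1(a) gives $f(\Phi(t))\le\mathbb E\,g_c(y_t)$. Submodularity and (B2) now yield
$$\sum_{j=1}^4f(\Phi(o_j))+\sum_{j=1}^4f(\Phi(t_j))\le5. \tag{12}$$

For a term $\tau$ in three symbols $+,0,-$, and a random free variable $i$, put
$$\Pi(\tau)=\mathbb E\,\big[s\,p_i\big(\tau(b(i\mapsto s),\,b(i\mapsto0),\,b(i\mapsto-s))\big)\big].$$
By Proposition 5.3, the $\ell$th coordinate of $\Phi(t)$ is $\approx\Pi(t(a^0_\ell,\dots,a^4_\ell))$.

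The function $\Pi$ is a valuation with $\Pi(+)=1$ and $\Pi(0)=0$. Exchanging the symbols $+$ and $-$ changes its sign. Put $u=(+)\sqcup0$ and $v=(-)\sqcup0$, and let $\alpha=\Pi(u)$ and $\beta=1-\alpha$. Then
$$\Pi(v)=-\alpha,\qquad\Pi(u\sqcap v)=\Pi(u\sqcup v)=0,\qquad\Pi((\pm)\sqcap0)=\pm\beta .$$
As before, we may assume that $\alpha\ge1/2$, by exchanging meets and joins in all terms if necessary. Also $\beta\ge0$, because $|\Pi|\le1$.

Evaluating coordinate by coordinate gives $\Phi(o_j)\approx\beta a^j$ and
$$\Phi(t_1)\approx\alpha(0,0,1,0),\qquad\Phi(t_2)\approx\alpha(1,1,0,0),$$
$$\Phi(t_3)\approx\alpha(-1,-1,-1,0),\qquad\Phi(t_4)\approx\alpha(0,0,0,1).$$
The values of $f$ on these four integer vectors are $1,2,3,1$. The function $f$ is Lipschitz and positively homogeneous, so (12) gives
$$5\beta+7\alpha\le5+O(\varepsilon).$$
Thus $\alpha=O(\varepsilon)$, and again $N=2^{\Omega(n)}$. ∎

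## 7 Conclusion

For a fixed finite supermodular target, weight-linear reductions of subexponential size reach exactly the problems reached by constant-size gadgets. This answers Problem 1 for such targets, including Min Cut. Allowing arbitrary lattices and arbitrary supermodular functions still misses some tractable Max CSPs unless the height is exponential. For those problems, linear programming gives exponentially smaller weight-linear models than supermodular optimization.

The proof of the gap theorem uses the bounded arity of the target, in Lemma 4.2. The argument for arbitrary lattices avoids this, but it needs two-sided unary functions in the source. We do not have a classification that is free of both restrictions.

**Problem 2** *Does every language with formulations of height $2^{o(n)}$ have formulations of polynomial height? Is this property decidable?*

Both arguments also rely on exact preservation of the optimum, through Lemma 3.1. They do not bound the quality of approximations.

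**Problem 3** *Can weight-linear Min Cut relaxations of subexponential size approximate some Max CSP better than every constant-size gadget does?*
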